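# Minimax Accuracy of Practical Prescribed-Time Leader-Following Consensus of MASs with Drifting Sensor Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the followers in a multi-agent system (MAS) can track a leader when each reads its own output through a sensor of unknown, drifting sensitivity. The agents are $n$-th order integrator chains with triangular uncertainty of known linear growth rate. The leader's output is bounded, smooth and measured exactly, and there is no additive noise. The $s$-th derivative of each sensitivity, $1\le s\le n$, is bounded by $M$ times the sensitivity, and the inputs are bounded by $U$ after a prescribed time. We show that exact consensus is impossible, and we find the order, as $U\to\infty$, of the smallest worst-case output error over all causal protocols. For a bounded drift rate ($s=1$), and for smoother drift under a band condition on the uncertainty, this error is asymptotic to
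$$\Gamma_{n,s}\,(MR^2)^{n/(2n-s)}\,U^{-s/(2n-s)}.$$
For $s=n$ the uncertainty must also vanish at consensus. Here $R$ bounds the leader's output, and $\Gamma_{n,s}$ is given explicitly by the sharp Landau–Kolmogorov constant. This leading term depends neither on the size of the sensitivity error nor on the network. It is attained asymptotically, from arbitrary initial states, by distributed protocols that recalibrate each sensor in closed loop with a smoothed Euler spline. When the band condition fails, further smoothness of the drift does not improve the order.

## I. Introduction

Prescribed-time control fixes the settling time of a closed loop in advance, for all initial states. Song *et al.* [2] developed it for nonlinear systems by time-varying feedback, and Wang and Song [3] extended it to high-order leader-following networks. Its limitations under additive noise and under gain constraints are studied in [4] and [5]. A parallel line of work treats the measurement $y=\theta(t)x_1$ with unknown sensitivity $\theta$. Chen *et al.* [6] stabilized triangular systems when the sensitivity error lies in an allowable range, Li *et al.* [7] treated stochastic systems, and Koo and Choi [8] allowed errors of arbitrary size. For MASs, the sensitivity is an unknown parameter in [9], and it multiplies the output consensus error in [10].

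The problem changes when each agent measures its own output and the leader is away from the origin, because the measurement error then does not vanish at consensus. Ye, Wen and Song [1] posed this problem, with a different time-varying sensitivity for each agent. Their allowable sensitivity error typically shrinks as the network grows [1, Remark 4], and their analysis omits a term proportional to the leader's output (Remark 2 below). To our knowledge, the accuracy that such a network can guarantee has not been determined, nor has the property of the sensors that limits it.

In this work, we treat the question as a minimax dual-control problem in the sense of Feldbaum [11]. A follower can learn its sensitivity by moving, but the motion is itself a tracking error, and drift can imitate the response. Extracting a "virtual measurement" by high-frequency injection is a known technique, formalized by Combes *et al.* [12]. Blind calibration [13] instead uses a signal common to several sensors. Exact minimax solutions of dual-control problems with unknown plant parameters were recently given in [14], [15]. Our main tool, Kolmogorov's inequality [16], is also known to govern the accuracy of differentiation [18], [19]. The contributions are as follows.

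1) We prove lower bounds for every causal protocol, centralized or not. In particular, exact consensus with bounded inputs is impossible for any positive bound on the sensitivity error.

2) We construct distributed protocols that match these bounds in order as $U\to\infty$, for every $1\le s\le n$ and every sensitivity error below 100%. They require known uncertainty bounds, a calibrated smooth leader and noise-free readings.

3) Under condition (5) below, the bounds also match in the leading constant. This covers the uncertainty class of [1] with any bounded drift rate. The leading term is set by how fast the sensors drift, and not by how wrong they are or how many agents there are.

## II. Problem formulation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|g\|_J$ for the essential supremum of $|g|$ on $J$, omitting $J$ when it is the whole domain. A bound on $g^{(r)}$ holds almost everywhere, with $g^{(r-1)}$ locally absolutely continuous. The letter $C$ denotes constants that may change from line to line.

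Consider a leader, indexed by $0$, and $N$ followers:
$$\dot x_k=\mathbf Ax_k+Bu_k+F_k(t,x_k),\qquad y_k=\theta_k(t)x_{k,1}.\tag{1}$$
Here $x_k\in\mathbb R^n$, the pair $(\mathbf A,B)$ is a chain of $n$ integrators, and $u_0=0$. The unknown $F_k=[f_{k,1},\dots,f_{k,n}]^\top$ is piecewise continuous in $t$ and locally Lipschitz in the state.

**Assumption 1.** There are $m\in\{1,\dots,n\}$, $\varrho>0$ and $D\ge0$ such that, for all $k\geq1$, $i$, $t$ and $z\in\mathbb R^n$,
$$|f_{k,i}(t,z)-f_{0,i}(t,x_0(t))|\le\varrho\sum_{j=1}^{i-m+1}|z_j-x_{0,j}(t)|+D_i,$$
where $D_n=D$, $D_i=0$ for $i<n$, and an empty sum is zero.

**Assumption 2.** There are $s\in\{1,\dots,n\}$, $\Delta\in(0,1)$ and $M>0$ such that $|\theta_k-1|\le\Delta$ and $|\theta_k^{(s)}|\le M\theta_k$ for all $k\ge1$.

**Assumption 3.** The leader has $\theta_0\equiv1$. Its output $p=x_{0,1}$ satisfies $|p|\le R$ and $|p^{(s+1)}|\le R_1$, where $R,R_1>0$.

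**Remark 1.** For $m=1$ and $D=0$, Assumption 1 is the growth condition of [1], imposed along the leader's trajectory. A larger $m$ confines the uncertainty to a narrower band, and $D>0$ permits a persistent mismatch between agents. The leader must be calibrated. Otherwise, leaders resting at $R$ and $R/(1+\Delta)$ could give the same reading, and no follower could tell them apart.

The communication graph may be directed, and every follower is reachable from the leader. Let $a_{k,j}\geq0$ be its weights among followers and $\mathsf b_k\geq0$ the weights of the leader's edges. With $\mathcal L$ the followers' Laplacian, the matrix $-(\mathcal L+\operatorname{diag}\{\mathsf b_k\})$ is then Hurwitz.

A *scenario* is a choice of $F_k$, $\theta_k$ and initial states satisfying Assumptions 1–3 with the given constants. The followers' initial states are arbitrary. A *protocol* is a deterministic causal map from $(y_0,\dots,y_N)$ to $(u_1,\dots,u_N)$, which may use these constants and the graph. We require that, in every scenario and on every interval $[0,t]$, the closed loop has exactly one solution and its inputs are bounded.

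**Definition 1.** Fix $T>0$. A protocol *attains accuracy $\epsilon>0$ with input bound $U$* if, in every scenario,
$$|x_{k,1}(t)-x_{0,1}(t)|\le\epsilon,\qquad |u_k(t)|\le U,\qquad\text{for all } t\ge T,\ k\geq 1.$$
The *minimax accuracy* $\mathcal E(U)$ is the infimum of such $\epsilon$ over all protocols.

We use Kolmogorov's inequality [16], [17]. If $g$ and $g^{(n)}$ are bounded on $\mathbb R$, then
$$\|g^{(s)}\|\le C_{n,s}\|g\|^{1-s/n}\|g^{(n)}\|^{s/n},\qquad C_{n,s}=\mathsf K_{n-s}\mathsf K_n^{\,s/n-1},\tag{2}$$
where $\mathsf K_r=\frac4\pi\sum_{i\ge0}(-1)^{i(r+1)}(2i+1)^{-r-1}$. Equality holds for the Euler spline $W_e$. This function satisfies $W_e(\tau+1)=-W_e(\tau)$ and $\|W_e\|=1$, and $W_e^{(n)}$ is a square wave. On a half-line, (2) holds with a possibly larger constant. We call that version Landau's inequality.

Define
$$\epsilon_*(U)=\inf_{a>0}\Big\{a+\frac{MR^2}{C_{n,s}\,a^{1-s/n}U^{s/n}}\Big\}=\Gamma_{n,s}(MR^2)^{\frac n{2n-s}}U^{-\frac s{2n-s}},\tag{3}$$
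where $\Gamma_{n,n}=1$ and, for $s<n$,
$$\Gamma_{n,s}=\frac{2n-s}{n}\Big(\frac n{n-s}\Big)^{\frac{n-s}{2n-s}}C_{n,s}^{-\frac n{2n-s}}.\tag{4}$$
In (3), $a$ will be the amplitude of the probing motion, and the second term will be the offset that drift can hide from it. We will show that $\mathcal E(U)/\epsilon_*(U)\to1$ under the condition
$$s<2m,\quad\text{and either } s<n \text{ or } D=0.\tag{5}$$

## III. Preliminary result: Accuracy limits for arbitrary protocols

Fix a protocol. For $0\le\lambda\le1$ with $\lambda^n\le\varrho/2$, let $\Sigma_\lambda$ be a scenario with
$$F_k(t,z)=B\lambda^n(z_1-R),\quad \theta_k\equiv1,\quad x_0\equiv[R,0,\dots,0]^\top,\quad x_{1,1}(0)\ne R.$$
Put $w=x_{1,1}-R$, so that $w^{(n)}=u_1+\lambda^nw$.

Suppose that $\limsup_{t\to\infty}|w|<R/4$. Then there is an interval $I=[t_1,t_1']$ such that $w\neq0$ on $I$ and $|w|\le R/4$ on $[t_1,\infty)$. Indeed, if $w$ is nonzero at arbitrarily late times, take $I$ late. Otherwise take $I$ shortly before $\sup\{t:w(t)\ne0\}$. Let $\chi$ be a smooth monotone function equal to $0$ before $I$ and to $1$ after $I$.

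**Lemma 1.** Let $t_2\in(t_1',\infty]$. Let $c$ be smooth, with $|c|\le R/4$ and $c(t)=c_0\chi(t)e^{\lambda t}$ on $[0,t_2)$. Put $\tilde\theta=1$ before $t_1$, and
$$\tilde\theta=1-\frac{c}{R+w+c}\quad\text{on }[t_1,\infty).\tag{6}$$
Suppose that $\tilde\theta$ satisfies Assumption 2 and that $|c_0|$ is below a positive threshold independent of $t_2$. Then there is a scenario with $\theta_1=\tilde\theta$ in which $x_{1,1}=R+w+c$ on $[0,t_2)$. Its dynamics differ from those of $\Sigma_\lambda$ only during $I$.

*Proof:* The function $b=(d^n/dt^n-\lambda^n)(c_0\chi e^{\lambda t})$ is supported in $I$ and is $O(|c_0|)$. Choose a smooth $\psi$ with $\psi(0)=0$ and $\psi(\zeta)=1$ for $|\zeta|\ge\frac12\min_I|w|$. In $\Sigma_\lambda$, replace $\theta_1$ by $\tilde\theta$ and $F_1$ by
$$B\big[\lambda^n(z_1-R)+b(t)\psi(z_1-R)\big].$$
For small $c_0$, Assumption 1 holds and $\psi(w+c)=1$ on $I$. Thus $R+w+c$ solves the new equation on $[0,t_2)$ with the old input and initial state. Its reading $\tilde\theta\,(R+w+c)=R+w$ is the old reading. By causality and uniqueness, it is the closed-loop solution. ∎

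**Proposition 1.** No protocol has, in every scenario, both bounded inputs on $[0,\infty)$ and $x_{k,1}-x_{0,1}\to0$ for all $k$.

*Proof:* For such a protocol, $w\to0$ and $w^{(n)}$ is bounded in $\Sigma_0$. By Landau's inequality, all of $w,\dots,w^{(n)}$ are bounded. Take $c=c_0\chi$. Since $s\le n$, both $\tilde\theta-1$ and $\tilde\theta^{(s)}$ are $O(|c_0|)$. For small $c_0\neq0$, Lemma 1 gives a scenario in which the error tends to $c_0$. ∎

**Remark 2.** The exact convergence asserted in [1, Theorems 2 and 3] therefore cannot hold for general leaders. For $N=1$ one may even take $F_0=F_1$ above. The error equations in [1, Proposition 2] omit the forcing term $(\theta_k-\theta_0)x_{0,1}$. This term vanishes in the simulation of [1], where the leader rests at the origin.

We now make the obstruction quantitative.

**Theorem 1.** There are $\epsilon_0,C_0,c_1>0$, depending only on $n$ and the constants in Assumptions 1–3, with the following property. If a protocol attains accuracy $\epsilon\le\epsilon_0$ with input bound $U\ge1$, then
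$$\epsilon\ge(1-C_0\epsilon)\,\epsilon_*(U+1),\tag{7}$$
and, when $m<n$,
$$\epsilon\ge c_1U^{-m/(n-m)}.\tag{8}$$

*Proof:* Throughout, $\epsilon_0\le1$ is small, and $C$ depends only on the constants just named. Steps 1–2 prove (7), and Steps 3–4 prove (8).

***Step 1: Hiding an offset in the drift.*** Consider $\Sigma_\lambda$, with $\lambda>0$ to be fixed in terms of $U$ and $\epsilon$. On $[T,\infty)$ we have $|w|\le\epsilon$ and $|w^{(n)}|\le U+1$. The intermediate derivatives are therefore bounded there, uniformly in $\lambda$. Set
$$a=\lim_{t\to\infty}\|w\|_{[t,\infty)},\qquad S=\lim_{t\to\infty}\|w^{(s)}\|_{[t,\infty)}.$$
Fix $S'>S$, and fix $t_3\ge\max\{T,t_1'\}$ with $|w^{(s)}|\le S'$ on $[t_3,\infty)$. Put
$$c^*=\min\{2\epsilon,\ (1-C_0\epsilon)MR^2/S'\}.$$
Let $\omega$ be smooth, with $0<\omega\le1+\epsilon$, $\omega(\tau)=e^\tau$ for $\tau\le0$, and $\omega$ constant for $\tau\ge1$. For $t_2>t_3$, define
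$$c(t)=\pm c^*\chi(t)\,\omega(\lambda(t-t_2)),$$
with the sign of $w(t_2)$. We claim that (6) satisfies Assumption 2 for all large $t_2$.

Clearly $|\tilde\theta-1|\le C\epsilon\le\Delta$. By the chain rule, $\tilde\theta^{(s)}$ consists of three kinds of terms:

- the term $c\,w^{(s)}/(R+w+c)^2$;
- terms bounded by $C|c|\prod_{i=1}^l|w^{(j_i)}|$, where $l\ge2$, $j_i\geq1$ and $\sum j_i=s$;
- terms having a derivative of $c$ as a factor.

On $[t_3,\infty)$, Landau's inequality gives $|w^{(j)}|\le C\epsilon^{1-j/s}S'^{\,j/s}$ for $j<s$. The terms of the second kind are thus at most $C\epsilon c^*S'$. Those of the third kind are $O(\lambda)$, with a constant depending only on $U$, $\epsilon$ and the fixed data. We fix $\lambda$ at the outset so that their sum is at most $\epsilon M$. Hence
$$|\tilde\theta^{(s)}|\le(1+C\epsilon)\frac{c^*S'}{R^2}+\epsilon M\le M\big(1-(C_0-C-1)\epsilon\big)\le M\tilde\theta$$
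for a suitable $C_0$. On $[t_1,t_3]$, the derivatives of $w$ up to order $n$ are bounded, while $c$ and its derivatives are $O(e^{-\lambda t_2})$. This proves the claim.

***Step 2: Applying Kolmogorov's inequality.*** For large $t_2$, Lemma 1 applies with $c_0=\pm c^*e^{-\lambda t_2}$. In the new scenario, the error at $t_2$ has modulus $|w(t_2)|+c^*$, and this is at most $\epsilon$. Letting $t_2\to\infty$ along a suitable sequence gives $a+c^*\le\epsilon$. In particular $c^*\ne2\epsilon$. Letting $S'\downarrow S$, we obtain
$$(\epsilon-a)\,S\ge(1-C_0\epsilon)MR^2.\tag{9}$$

Moreover, $S\le C_{n,s}a^{1-s/n}(U+1)^{s/n}$. For $s=n$ this just says $S\le U+1$. For $s<n$, translate $w$ along times tending to infinity at which $|w^{(s)}|\to S$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^{n-1}$ to a function $g$ on $\mathbb R$. It satisfies $\|g\|\le a$, $\|g^{(n)}\|\le U+1$ and $|g^{(s)}(0)|=S$, so (2) gives the bound. Inserting this bound into (9) and using (3) proves (7).

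***Step 3: A scenario in which the follower moves slowly.*** Let $m<n$, and suppose that (8) fails. There is a scenario $\Sigma$, with the leader at rest at $R$, such that on $[T,\infty)$:

- $F_0=F_1=0$;
- $\theta_1$ is a constant within $\Delta/2$ of $1$;
- $x_{1,1}\not\equiv R$.

Either $\Sigma_0$ has these properties, or $w\equiv0$ on $[T,\infty)$ in $\Sigma_0$. In the latter case, $I$ precedes $T$, and the scenario constructed in Proposition 1 has them.

Choose a new interval $I=[t_1,t_1']\subset(T,\infty)$ on which $x_{1,1}\ne R$ in $\Sigma$, and a corresponding step $\chi$. With $\lambda>0$ small and $t_2$ large, put
$$\delta(t)=\frac{4\epsilon}{R}\,\frac{\chi(t)}{1+e^{-\lambda(t-t_2)}}.$$
After $I$, we have $0<\delta\le1$ and $|\delta^{(j)}|\le C\lambda\delta$ for $1\le j\le n$. For $z\in\mathbb R^n$, define
$$e=z_1-R,\qquad\tilde e=(1+\delta)z_1-R,\qquad Y=\sqrt{\tilde e^2+(1+\delta)^2e^2},$$
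$$b=\sum_{j=0}^m\binom mj\delta^{(j)}z_{m+1-j}.$$
Since $\tilde e-(1+\delta)e=\delta R$, we have $Y\ge\delta R/\sqrt2$. Let $\hat b$ be $b$ clipped to $[-\varrho\delta R/2,\varrho\delta R/2]$. Form $\Sigma'$ from $\Sigma$ by setting
$$f_{1,m}(t,z)=-(1+\delta)\,\hat b\,e^2/Y^2\qquad\text{for } t>t_1'.$$
Then $|f_{1,m}|\le|e||\hat b|/Y\le\varrho|e|$, so $\Sigma'$ is a scenario. Let $z(t)$ be the state of follower 1 in $\Sigma'$. Up to time $t_1'$, it agrees with the state in $\Sigma$.

Put $h=(\epsilon/U)^{1/n}\le1$. For $t\ge T$ and $0\le\tau\le h$, integrating the chain shows that $e(t+\tau)$ differs from
$$e(t)+\sum_{i=2}^{n}z_i(t)\frac{\tau^{i-1}}{(i-1)!}$$
by at most $\varrho\epsilon h^m+Uh^n$. This polynomial is thus bounded by $C\epsilon$ on $[0,h]$. Equivalence of norms on polynomials gives
$$|z_i(t)|\le C\epsilon h^{-m}\le Cc_1^{1-m/n},\qquad 2\le i\le m+1.$$
For small $c_1$ and $\lambda$, it follows that $|b|\le\varrho\delta R/2$ after $I$. The clipping is therefore inactive along the trajectory.

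***Step 4: Hiding an offset in the uncertainty.*** Define $\tilde z_i=((1+\delta)z_1)^{(i-1)}$ for $i\le m$, and $\tilde z_i=z_i$ for $i>m$. Only the $m$-th equation changes:
$$\dot{\tilde z}_m=\tilde z_{m+1}+b+(1+\delta)f_{1,m}=\tilde z_{m+1}+g(t)(\tilde z_1-R).$$
Here $g=0$ before $I$, $g=b/\tilde e$ on $I$, and $g=b\tilde e/Y^2$ after $I$. We have $|g|\le\varrho$ after $I$, and also on $I$ when $t_2$ is large.

The sensitivity $\theta_1/(1+\delta)$ satisfies Assumption 2 for small $\lambda$ and large $t_2$. With this sensitivity, $\tilde z$ gives the same reading as $z$. So $\tilde z$ is the closed-loop trajectory of another scenario. Its error satisfies $\tilde e\ge\delta R-2\epsilon$, and the right side tends to $2\epsilon$. This contradicts the accuracy $\epsilon$ and proves (8). ∎

**Remark 3.** For $s<n$, the quantity $S$ in (9) is the asymptotic error in the $(s+1)$-th state. Whatever the input bound, a small output error therefore forces an error of at least about $MR^2/\epsilon$ in that state. This is why Definition 1 concerns outputs.

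## IV. Main results: Self-calibrating protocols with optimal accuracy

### A. Distributed self-calibrating design

If $s>2m$, Landau's inequality shows that Assumptions 2–3 also hold with $2m$ in place of $s$, after changing $M$ and $R_1$. We therefore design for $s\le2m$.

Fix $\gamma\in(0,1/2)$. The following two lemmas, proved in the Appendix, supply a calibration filter and a feedback law. Each loses at most a factor $1+\gamma$.

**Lemma 2.** There are $W\in C_c^\infty(0,1)$ with $\|W\|\le1$, a number $\beta>0$, and a finite linear combination $\ell$ of point evaluations on $[0,1]$, such that:

1) $\ell(\pi W+Q)=\pi(1/2)$ for all polynomials with $\deg\pi<s$ and $\deg Q<2n$;

2) $|\ell(g)|\le\beta\|g^{(s)}\|$ for all $g$, and $\beta\|W^{(n)}\|^{s/n}\le(1+\gamma)/C_{n,s}$.

**Lemma 3.** There is a controller
$$\dot\zeta=\mathbf A_\zeta\zeta+B_\zeta(\xi+\nu),\qquad v=-C_\zeta\zeta$$
for the plant $\xi^{(n)}=v$ whose closed-loop matrix $\mathbf A_c$ is Hurwitz, and whose impulse response from $\nu$ to $\xi$ has $L^1$ norm at most $1+\gamma$.

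The only communication is through the standard scalar observer
$$\dot{\hat p}_k=-U^2\Big(\sum_{j=1}^Na_{k,j}(\hat p_k-\hat p_j)+\mathsf b_k(\hat p_k-y_0)\Big),\qquad\hat p_k(0)=0.\tag{10}$$
Since $p$ and $\dot p$ are bounded, $|\hat p_k-p|=O(U^{-2})$ on $[T_1,\infty)$ for each fixed $T_1>0$. The rest of the protocol is local. We drop the index $k$ and write $z=x_k$ and $e=x_k-x_0$.

The protocol runs in *stages*. A stage has an input level $V$ and a parameter $K\ge1$. Its probe amplitude $a$, probe duration $h$ and feedback time scale $H$ are defined by
$$a=\kappa h^{s/2},\qquad ah^{-n}\|W^{(n)}\|=(1-\gamma)V,\qquad H^n=K/V.\tag{11}$$
If $s=2m$, take $\kappa=K$. If $s<2m$, choose $\kappa$ so that the expression in braces in (3), at $U=V$, is at most $(1+\gamma)\epsilon_*(V)$. By homogeneity, this $\kappa$ can be chosen independently of $V$ and $K$.

Put $\mu=h^{s/2}$ and $d=h^m+D/V$. Then $\mu$ is a constant multiple of $V^{-s/(2n-s)}$. As $V\to\infty$, we have $h/H\to0$ and $d=O(\mu)$, and eventually $h^m/a\le1/K$. Under (5), $d=o(\mu)$.

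A stage starting at $t_0$ uses the windows $J_j=[t_j,t_{j+1}]$, where $t_j=t_0+jh$, with midpoints $t_j^*$. The probe is $w(t)=aW((t-t_j)/h)$ on $J_j$. At time $t_{j+1}$ the follower computes
$$\hat\theta_j=\operatorname{clip}_{[1-\Delta,1+\Delta]}\frac{\ell\big(y(t_j+h\,\cdot)\big)}{a},\qquad\hat e_j=\frac{y(t_j^*)}{\hat\theta_j}-\hat p(t_j^*)-w(t_j^*).\tag{12}$$
Let $\hat e=\hat e_j$ on $[t_{j+1},t_{j+2})$, and $\hat e=0$ on $[t_0,t_1)$. The input is
$$u=w^{(n)}+v,\qquad v=-H^{-n}C_\zeta\zeta,\qquad H\dot\zeta=\mathbf A_\zeta\zeta+B_\zeta\hat e,\qquad\zeta(t_0)=0.\tag{13}$$

For the analysis, define
$$\xi_i=e_i-w^{(i-1)},\qquad X=[\xi_1,H\xi_2,\dots,H^{n-1}\xi_n,\zeta^\top]^\top.$$
Below, $C$ is independent of $E$, $K$, $V$ and the network. The symbol $o(\cdot)$ refers to $V\to\infty$ with $E$ and $K$ fixed, uniformly over time and scenarios.

**Proposition 2.** For each $E\ge1$ there is $K_E$ such that the following holds for each $K\ge K_E$ and all sufficiently large $V$. If $|X(t_0)|\le E$ and $|\hat p-p|\le\eta\le1$ during the stage, then
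$$|X(t)|\le C_2\mu+C_3\eta,\qquad t\ge t_0+\tfrac12\sqrt H.\tag{14}$$
Here $C_2$ is independent of $V$, and $C_3$ is independent of $E$, $K$ and $V$. Under (5), $C_2$ is also independent of $K$. If (5) holds and $\eta=o(\mu)$, then
$$|\xi_1(t)|\le(1+\gamma)\beta MR^2\frac{h^s}{a}+\frac{CC_2\mu}{K}+o(\mu),\qquad t\ge t_0+\sqrt H.\tag{15}$$

*Proof:* Let $\phi_i=f_{k,i}(t,z)-f_{0,i}(t,x_0)$ and $\nu=\hat e-\xi_1$. Then
$$H\dot X=\mathbf A_cX+B_c\nu+\Psi,\tag{16}$$
where $B_c=[0,B_\zeta^\top]^\top$ and $\Psi=[H\phi_1,\dots,H^n\phi_n,0]^\top$. For large $V$ we have $h\le H\le1$. Assumption 1 gives $\phi_i=0$ for $i<m$, and
$$|\phi_i|\le C\big(H^{m-i}|X|+ah^{m-i}\big)+D_i,\qquad i\geq m.\tag{17}$$
By (11), it follows that
$$|\Psi|\le CH|X|+CKd.\tag{18}$$

***Step 1: The calibration error.*** Let $t\in[t_{j+1},t_{j+2})$, and let $\bar X$ be the supremum of $|X|$ on $[t_j,t]$. Suppose $\bar X\le E'$, where $E'\geq1$ will be fixed in terms of $E$. The first row of (16) does not contain $\nu$. So the oscillation of $\xi_1$ on $[t_j,t]$ is at most
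$$C(h/H)(\bar X+Kd)=o(1)(\bar X+\mu).$$
In particular, the oscillation of $z_1=p+w+\xi_1$ on $J_j$ is $o(1)$.

On $J_j$, the function $\xi_1$ differs from a polynomial of degree less than $n$ by at most $\sum_ih^i\|\phi_i\|_{J_j}+h^n\|v\|_{J_j}$. Also, $p$ differs from a polynomial of degree at most $s$ by $O(h^{s+1})$. Thus $z_1=w+Q+\rho$, where $\deg Q\le n$. By (17) and (11),
$$\frac{\|\rho\|_{J_j}}a\le\frac Ca\Big(h^m\bar X+ah^m+Dh^n+\frac{h^n}{H^n}\bar X+h^{s+1}\Big)\le C\Big(\frac{\bar X}K+d\Big)+o(\mu).$$

Let $\pi$ be the Taylor polynomial of $\theta$ of degree $s-1$ at $t_j^*$, and put $r=\theta-\pi$. Then $|r^{(s)}|\le M\theta$ and $\|r\|_{J_j}\le Ch^s$. Decompose the reading as
$$y=(\pi w+\pi Q)+z_1(t_j^*)\,r+\big[\pi\rho+r\,(z_1-z_1(t_j^*))\big].$$
By Lemma 2, the filter maps the first term to $a\theta(t_j^*)$. We estimate the second term by Lemma 2(2), and the third by $|\ell(g)|\le C\|g\|$. Clipping cannot increase the error, so
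$$|\hat\theta_j-\theta(t_j^*)|\le\beta M\frac{h^s}a\|\theta\|_{J_j}|z_1(t_j^*)|+C\Big(\frac{\bar X}K+d\Big)+o(\mu).\tag{19}$$
Finally, $|z_1(t_j^*)|\le R+a+\bar X$, and (12) gives
$$|\nu(t)|\le|z_1(t_j^*)|\,\frac{|\hat\theta_j-\theta(t_j^*)|}{\hat\theta_j}+\eta+o(1)(\bar X+\mu).\tag{20}$$

***Step 2: Closing the loop.*** Since $\hat\theta_j\ge1-\Delta$, the bounds (18)–(20) imply, for $t\ge t_1$,
$$|B_c\nu+\Psi|\le\big(CE'/K+o(1)\big)\bar X+C'\mu+|B_c|\eta.$$
The constant $C'$ may depend on $E'$ and $K$. Under (5), it can be taken independent of $K$, because $d=o(\mu)$ and $\kappa$ does not depend on $K$.

Choose $C_1\geq1$ and $\sigma>0$ with $|e^{\mathbf A_c\tau}|\le C_1e^{-2\sigma\tau}$. Set, in this order,
$$C_3=2C_1|B_c|/\sigma,\qquad E'=2C_1E+C_3+1,\qquad C_2=4C_1C'/\sigma,$$
and define
$$\Omega(t)=2C_1Ee^{-\sigma(t-t_0)/H}+\tfrac12C_2\mu+C_3\eta.$$
Suppose that $|X|\le\Omega$ up to time $t$. For large $V$, we then have $\bar X\le E'$ and $\bar X\le2\Omega$ up to that time.

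Apply variation of constants to (16). On the first window, $|\nu|\le E'$, and its contribution is $o(1)\Omega(t)$ because $h/H\to0$. Hence
$$|X(t)|\le\tfrac12\Omega(t)+\big(CE'/K+o(1)\big)\Omega(t).$$
Choose $K_E$ so that $CE'/K_E\le1/8$. For large $V$, the right side is at most $\frac34\Omega(t)$. By continuity, $|X|\le\Omega$ throughout the stage. Since $e^{-\sigma/(2\sqrt H)}=o(\mu)$, this proves (14).

***Step 3: The leading constant.*** Assume (5) and $\eta=o(\mu)$. For $t\ge t_0+\frac34\sqrt H$, inequality (14) gives $\bar X\le2C_2\mu$. Thus $|z_1(t_j^*)|\le R+o(1)$ and $\Psi=o(\mu)$.

The admissible sensitivities are uniformly Lipschitz by Landau's inequality. So (19) gives $\|\theta\|_{J_j}/\hat\theta_j=1+o(1)$, and (20) becomes
$$|\nu|\le\beta MR^2h^s/a+CC_2\mu/K+o(\mu).$$
Apply variation of constants from $t_0+\frac34\sqrt H$. At times $t\geq t_0+\sqrt H$, the initial state contributes $o(\mu)$. The $L^1$ bound of Lemma 3 is invariant under time scaling, and (15) follows. ∎

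### B. Practical prescribed-time consensus with optimal accuracy

Proposition 2 and Theorem 1 lead to the main result.

**Theorem 2.** Suppose that Assumptions 1–3 hold and that every follower is reachable from the leader. Fix $T>0$, and put $\bar s=\min\{s,2m\}$.

1) There are $\underline c,\overline c>0$, independent of $T$ and of the network, such that for all sufficiently large $U$,
$$\underline c\,U^{-\bar s/(2n-\bar s)}\le\mathcal E(U)\le\overline c\,U^{-\bar s/(2n-\bar s)}.$$

2) If (5) holds, then
$$\lim_{U\to\infty}U^{\frac s{2n-s}}\,\mathcal E(U)=\Gamma_{n,s}\,(MR^2)^{\frac n{2n-s}}.$$

Both statements remain true if only distributed protocols that communicate through (10) are allowed.

*Proof:* The lower bounds follow from (7) when $s\le2m$, and from (8) when $s>2m$. For the upper bounds we may assume $s\le2m$, as explained above. It remains to handle arbitrary initial states.

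***Step 1: Bounding the unknown state.*** Apply $u=0$ on $[0,T_1]$, where $T_1\le\min\{1,T/2\}$. Let $Z=\max_iT_1^{i-1}\|e_i\|_{[0,T_1]}$. Assumption 1 gives $T_1^i|\phi_i|\le C(T_1Z+1)$.

Hence $e_1$ differs from $\sum_ie_i(0)t^{i-1}/(i-1)!$ by at most $C(T_1Z+1)$. Equivalence of norms bounds the scaled coefficients of this polynomial. Integrating the chain then gives
$$Z\le C\big(\|e_1\|_{[0,T_1]}+T_1Z+1\big),$$
with $C$ independent of $T_1$. Fix $T_1$ so that $CT_1\le1/2$. Since $|e_1|\le R+|y|/(1-\Delta)$, the follower can compute from its readings a number $E\ge\max\{1,|e(T_1)|\}$.

***Step 2: Descending to the input level $U$.*** Fix $K\ge K_1$, where $K_1$ is the threshold of Proposition 2 for initial bound $1$. Under (5), enlarge $K$ so that the term $CC_2\mu/K$ in (15) is at most $\gamma\epsilon_*(V)$.

At time $T_1$, the follower starts a stage with level $2^JU$ and parameter $\max\{K,K_E\}$, where $J\geq1$ is chosen below. It then runs stages with parameter $K$ and levels $2^{J-1}U,\dots,2U,U$. The last stage runs forever. Every other stage lasts for the least multiple of its $h$ that is at least its $\sqrt H$, and hence for at most $2\sqrt H$.

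Take $U$ large, independently of $E$, so that:

- Proposition 2 applies with initial bound $1$ and parameter $K$ at all levels $V\ge U$;
- at these levels $C_2\mu\le1/4$, and the observer error $\eta=O(U^{-2})$ satisfies $\eta\le1$ and $C_3\eta\le1/4$;
- $\sum_{j\ge0}2\big(K/(2^jU)\big)^{1/(2n)}\le T/4$.

The follower chooses $J$ from $E$, so large that Proposition 2 applies to the first stage, that this stage has $C_2\mu\le1/4$, and that it lasts at most $T/4$.

By (14), the first stage ends with $|X|\le1/2$. At a switch, the probe and all its derivatives vanish, $\zeta$ is reset to zero, and $H$ grows by a factor of at most $2^{1/n}$. So the next stage starts with $|X|\le1$. By induction, so does every later stage. The last stage has run for at least $\sqrt H$ by time $T$. There are finitely many stages, so the input is bounded on $[0,T]$.

***Step 3: Performance after $T$.*** In the last stage, $V=U$ and $\eta=O(U^{-2})=o(\mu)$. By (13) and (14), for $t\ge T$ and large $U$,
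$$|u|\le(1-\gamma)U+CU|X|\le U,\qquad|e_1|\le a+|\xi_1|\le(\kappa+2C_2)\mu.$$
This proves part 1.

Under (5), Lemma 2 and (11) give
$$\beta\frac{h^s}a\le\frac{1+\gamma}{1-\gamma}\cdot\frac1{C_{n,s}\,a^{1-s/n}U^{s/n}}.$$
Combining this with (15) and the choices of $\kappa$ and $K$, we obtain
$$|e_1(t)|\le\Big(\frac{(1+\gamma)^3}{1-\gamma}+\gamma+o(1)\Big)\epsilon_*(U),\qquad t\ge T.$$
Letting $U\to\infty$ and then $\gamma\to0$ proves part 2. ∎

**Remark 4.** The limit in part 2 does not involve $N$, the graph, $\Delta$, $\varrho$, $D$, $R_1$ or $T$. These affect only how large $U$ must be. In particular, a larger network does not require more precise sensors. Theorem 1 covers centralized protocols, so pooling all readings cannot improve the limit.

**Remark 5.** For the uncertainty class of [1] ($m=1$, $D=0$), the error has order $U^{-1/(2n-1)}$ when $s=1$, and order $U^{-1/(n-1)}$ for every $2\le s\le n$. The order stops improving because the uncertainty in the $m$-th equation can itself imitate a calibration error, as in Step 4 of Theorem 1.

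## V. Example

The single-link manipulators of [1] have $n=2$, with viscous and gravity terms whose coefficients differ between agents. Along a bounded motion of the leader, they satisfy Assumption 1 with $m=1$ and a suitable $D$. The sensitivities $1+\varkappa_k|\sin10t|$ with $|\varkappa_k|<0.1$ used there satisfy Assumption 2 with $s=1$ and $M=10/9$.

With a calibrated leader, this network lies in a class satisfying (5). Since $C_{2,1}=\sqrt2$, the minimax accuracy of that class is
$$\mathcal E(U)=\Big(\frac32+o(1)\Big)\Big(\frac{M^2R^4}{U}\Big)^{1/3}.$$
One third of this error is deliberate probing motion, and two thirds is the offset that drift can hide. The probing input approximates a square wave of height $U$ that switches every $2(MR^2/U^2)^{1/3}$ time units. Asymptotically, halving the error requires eight times the input.

## VI. Conclusions

For a calibrated smooth leader, noise-free readings and drift order $s\le n$, we have determined the large-input order of the best accuracy in practical prescribed-time output consensus. Under (5) we have also determined its exact leading constant. The lower bound hides a slowly growing offset in the drift. The upper bound uses the extremal function of Kolmogorov's inequality to expose as much of that offset as possible.

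The exact constant when (5) fails remains undetermined. The analysis also does not cover $s>n$, additive noise of fixed size, or an input bound imposed before $T$.

## Appendix

### A. Proof of Lemma 2

Mollify $W_e$ to obtain a smooth $W_0$ with $W_0(\tau+1)=-W_0(\tau)$, $\|W_0\|\le1$ and $\|W_0^{(n)}\|\le\|W_e^{(n)}\|$. The difference quotient
$$\mathcal Dg(\tau)=\delta^{-s}\sum_{l=0}^s(-1)^{s-l}\binom sl g(\tau+l\delta)$$
is an average of $g^{(s)}$ over $[\tau,\tau+s\delta]$. By translating $W_0$, and taking $\delta$ and the mollification width small, we can make $S_0=\mathcal DW_0(0)$ as close as desired to
$$\|W_e^{(s)}\|=C_{n,s}\|W_e^{(n)}\|^{s/n}.$$

For integers $i\geq0$, put
$$b_i(g)=4^{-n}\sum_{l=0}^{2n}\binom{2n}l(-1)^{i+l}\,\mathcal Dg(i+l).$$
Then $|b_i(g)|\le\|g^{(s)}\|$, and $b_i$ annihilates polynomials of degree less than $2n$. Antiperiodicity of $W_0$ gives $b_i(\pi W_0)=(\mathcal T\pi)(i)$, where $\mathcal T$ is a fixed linear combination of shifts with $\mathcal T1=S_0$.

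On polynomials of degree less than $s$, the operator $\mathcal T$ is a polynomial in the nilpotent operator $d/d\tau$, with constant term $S_0\neq0$. Its inverse has the same form. Writing $P=\mathcal T\pi$, we get
$$\pi(0)=S_0^{-1}P(0)+\sum_{j=1}^{s-1}\alpha_jP^{(j)}(0)$$
for fixed numbers $\alpha_j$. For any positive integer $L$, interpolation gives $P^{(j)}(0)=L^{-j}\sum_{i=0}^{s-1}q_{ji}P(iL)$, with $q_{ji}$ independent of $L$. Define
$$\ell=S_0^{-1}b_0+\sum_{j=1}^{s-1}\alpha_jL^{-j}\sum_{i=0}^{s-1}q_{ji}\,b_{iL}.$$
Then $\ell(\pi W_0+Q)=\pi(0)$. Also $|\ell(g)|\le\beta\|g^{(s)}\|$ with $\beta=S_0^{-1}+O(1/L)$, where the norm is taken over any interval containing the nodes of $\ell$.

Fix $L$ large. Let $0\le\chi\le1$ be smooth, compactly supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $W=W_0\,\chi(\cdot/L')$. For large $L'$, we have $W=W_0$ at all nodes and $\|W^{(n)}\|\le\|W_e^{(n)}\|+O(1/L')$. The parameters can therefore be chosen so that $\beta\|W^{(n)}\|^{s/n}\le(1+\gamma)/C_{n,s}$.

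Finally, map $[-2L',2L']$ affinely onto $[0,1]$. This sends $0$ to $1/2$ and leaves $\beta\|W^{(n)}\|^{s/n}$ unchanged. ∎

### B. Proof of Lemma 3

We use classical pole placement with separated time scales. With Laplace variable $q$ and small $\delta>0$, write
$$P(q)=(q+\delta)^{n-1}(q+1)^{n+1}=q^nP_2(q)+P_1(q),\qquad\deg P_1<n=\deg P_2.$$
Take an $n$-dimensional realization of $P_1/P_2$ as the controller. The closed-loop characteristic polynomial is $P$, which is Hurwitz. The transfer function from $\nu$ to $\xi$ is $-P_1/P$.

Expanding $P$ gives $P_1=(q+\delta)^{n-1}+\sum_{j<n}O(\delta^{n-j})q^j$. Hence
$$\frac{P_1}P=\frac1{(q+1)^{n+1}}\Big[1+\sum_{j<n}O(\delta)\Big(\frac\delta{q+\delta}\Big)^{n-1-j}\Big(\frac q{q+\delta}\Big)^j\Big].$$
The impulse responses of $1/(q+1)$, $\delta/(q+\delta)$ and $q/(q+\delta)$ are measures of total variation $1$, $1$ and $2$. The required norm is therefore at most $1+O(\delta)$. ∎
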